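# Normalized Valleys: Weight Averaging Beyond the Empirical Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Huang and Yuan (2019) proposed that batch normalization (BN) makes loss valleys asymmetric, that averaging SGD iterates moves the solution to the flat side, and that this bias improves on the empirical minimizer. Their analysis assumes both the shape of the valley and a random shift between training and test loss. In this paper, we derive all three effects without either assumption for a high dimensional BN linear unit, and show that the bias can be statistically optimal. We analyze multi-pass SGD with minibatch statistics, a constant effective learning rate and no explicit regularizer. We prove that the averaged network converges to ridge regression, with a penalty proportional to the learning rate times the training loss. In the Gaussian linear model, one learning rate, independent of the noise level, makes the averaged network asymptotically Bayes optimal. The iterates and all empirical minimizers are strictly worse, and the gap for the minimizers can be unbounded.

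## 1. Introduction

Averaging the weights visited by SGD often gives a network with higher training loss and lower test loss than a nearby minimizer (Izmailov et al., 2018). He et al. (2019) explained this through *asymmetric valleys*. They proved that a flat-side bias is useful if the test loss is a symmetric random translate of the training loss, and that averaging creates such a bias in one dimension. Their experiments pointed to BN as the source of the asymmetry.

This leaves three questions. (1) Which estimator does averaging compute in a normalized model? (2) Does it beat the empirical minimizer when the only source of test error is sampling? (3) How far is it from the best possible estimator?

We answer these questions for a BN linear unit with squared loss. This model isolates the effect of BN. Normalization changes neither its set of predictors nor its empirical minimizers, and without normalization the long-run average of SGD gains nothing over a minimizer.

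For the first question, Theorem 2 shows that the averaged network is the ridge estimator with penalty

$$
\mu=\frac{\text{learning rate}\times\text{mean squared input norm}}{2\times\text{batch size}}\times\text{training loss of the iterates}.
$$

The theorem needs no statistical model for the labels and no spectral gap. The main difficulty is that the loss sets the noise level, while the noise in turn sets the loss. We prove that this nonlinear feedback reaches its equilibrium globally.

For the other two questions, Theorem 3 considers $n$ samples from a Gaussian linear model with signal variance $V$, and batch size $B$. At learning rate $2B/(nV)$, the averaged network is asymptotically optimal among all learning algorithms. This holds in both the underparameterized and overparameterized regimes.

## 2. Related Work

**Asymmetry and averaging.** Li et al. (2024) relate asymmetric directions to the signs of the weights. Dieuleveut et al. (2020) expand the bias of averaged SGD for strongly convex losses, and Nitanda et al. (2024) compare the average with the minimizer of a smoothed loss. These analyses locate the average on the objective being optimized, rather than establishing its statistical optimality. Wei et al. (2026) obtain statistical gains from averaging with injected Langevin noise. Neu and Rosasco (2018) and J. Wu et al. (2020) recover ridge regression by putting geometric weights on the early iterates. Our effect comes from the equilibrium and survives uniform averaging.

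**Normalization.** Cai et al. (2019) and Kohler et al. (2019) study the optimization of a BN linear unit. The closest work on its regularization is Luo et al. (2019), who derive a penalty of order $1/B$ from fluctuations of the batch statistics. That penalty vanishes in our limit. X. Wu et al. (2020) show that deterministic weight-normalized descent can approach the minimum norm interpolator. They also note that normalizing resembles an adaptive $\ell_2$ penalty. Lyu et al. (2022) prove sharpness reduction along a manifold of minimizers. In our setting the limit stays a constant distance from every minimizer.

**SGD noise in high dimensions.** Paquette et al. (2022) derive the exact dynamics of multi-pass SGD on ordinary least squares, and prove that its noise cannot improve generalization. We show that BN reverses this conclusion. Our data assumption follows the idea of their quasi-random conditions, and our use of spectral statistics follows Collins-Woodfin et al. (2023). The latter paper also observes a qualitative $\ell_2$ effect of noise in a nonconvex one-pass problem. The scaling $\eta\propto B/n$ appears in the Bayesian approximations of Mandt et al. (2017) and Smith and Le (2018).

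## 3. Normalized Valleys

**Preliminaries.** The training set is $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$. We write $\langle\cdot\rangle$ for its average, and $\langle\cdot\rangle_I$ for the average over a batch $I$. Let

$$
S=\langle xx^\top\rangle,\quad b=\langle yx\rangle,\quad D=\operatorname{tr}S,\quad \|v\|_S^2=v^\top Sv,\quad \hat L(w)=\langle(y-w\cdot x)^2\rangle .
$$

The ridge estimator $w_\nu=(S+\nu I)^{-1}b$ minimizes $\hat L(w)+\nu\|w\|^2$. We denote the minimum value by $\Phi_n(\nu)$.

### 3.1. The network and its average

A BN unit with scale $\gamma$ and weight $v$ represents the predictor $w(\gamma,v)=\gamma v/\|v\|_S$. We omit mean subtraction. Its loss on a batch is

$$
\ell_I(\gamma,v)=\tfrac12\big\langle(y-\gamma\,v\cdot x/N_I)^2\big\rangle_I,\qquad N_I^2=\langle(v\cdot x)^2\rangle_I .
$$

Starting from $\|v_0\|=1$, each step draws $B$ independent uniform indices and updates

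$$
\gamma_{t+1}=\gamma_t-\kappa\,\partial_\gamma\ell_I,\qquad
v_{t+1}=\frac{v_t-\eta\nabla_v\ell_I}{\|v_t-\eta\nabla_v\ell_I\|}. \tag{1}
$$

The gradient passes through $N_I$, and a batch with $N_I=0$ is skipped. Rescaling $v$ does not change the predictor. It only keeps the effective learning rate constant, as in Kodryan et al. (2022). The scale $\gamma$ is unconstrained.

Let $w_t=w(\gamma_t,v_t)$, and let a bar denote the average over $0\le t<\lfloor T/\eta\rfloor$. The BN statistics of the averaged network can be averaged too, or recomputed as in Izmailov et al. (2018). These choices give

$$
w_{\rm avg}=\bar\gamma\,\bar v\big/\big(\overline{N_I^2}\big)^{1/2},\qquad
w_{\rm swa}=\bar\gamma\,\bar v/\|\bar v\|_S .
$$

### 3.2. BN creates asymmetric directions

Without BN, the loss is symmetric along every line through a minimizer. With BN, the side with the smaller scale is flatter.

**Proposition 1 (Asymmetry).** Let $(\hat\gamma,\hat v)$ be an empirical minimizer with $\hat\gamma>0$. Let $a>0$, and let $e$ satisfy $e^\top S\hat v=0$ and $\omega=\|e\|_S/\|\hat v\|_S>0$. Then $g(l)=\hat L(w(\hat\gamma-al,\hat v+le))$ satisfies

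$$
g(-l)-g(l)=4a\hat\gamma\, l\,\big(1-(1+\omega^2l^2)^{-1/2}\big)>0\qquad(l>0).
$$

*Proof.* Put $\hat w=w(\hat\gamma,\hat v)$. The normal equations give $\hat L(w)-\hat L(\hat w)=\|w-\hat w\|_S^2$. By the law of cosines,

$$
g(l)-g(0)=a^2l^2+2\hat\gamma(\hat\gamma-al)\big(1-(1+\omega^2l^2)^{-1/2}\big).\qquad\square
$$

BN also makes sharpness depend on the predictor. At $\|v\|=1$, direct differentiation gives the Gauss–Newton trace

$$
\mathsf H(w):=\big\langle\|\nabla_v(w\cdot x)\|^2\big\rangle=\|w\|^2\big(D-\|Sv\|^2/\|v\|_S^2\big).
$$

Thus $\mathsf H(w)=(1+o(1))D\|w\|^2$ whenever $\|S\|=o(D)$.

## 4. Averaging Generates a Ridge Bias

### 4.1. Theoretical analysis

We consider a sequence of deterministic training sets with $n\to\infty$. Algorithm (1) is invariant under a common rescaling of the inputs, so we normalize to $S\preceq I$. We make two assumptions, both verified for random data in Section 5.2.

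The first says that the inputs have high effective dimension and are spread alike over the spectrum of $S$.

**Assumption 1 (Homogeneous inputs).** We have $D\to\infty$ and $\max_i\|x_i\|^2=O(D)$. There is a probability measure $\pi$ on $(0,1]$, with moments $\pi_j$, such that

$$
\big\langle(x^\top S^jx/D-\pi_j)^2\big\rangle\to0\qquad\text{for each } j\ge0 .
$$

The second says that the labels and initial outputs are not concentrated on a few examples. Define the seminorm

$$
\|q\|_\diamond^4=\sum_{j\ge0}2^{-j}\langle(x\cdot S^jq)^4\rangle .
$$

**Assumption 2 (Labels and initialization).**

- The quantities $\langle y^4\rangle$, $\|b\|_\diamond$, $\|v_0\|_\diamond$ and $|\gamma_0|$ are bounded.
- The quantities $\langle y^2\rangle$, $b^\top S^jb$, $b^\top S^jv_0$ and $v_0^\top S^jv_0$ converge for each $j\ge0$.
- Both $b\cdot v_0$ and $\min_\gamma\hat L(w(\gamma,v_0))$ have positive limits.

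Given the first condition, the second always holds along a subsequence. The third asks that the initial direction be correlated with the labels without fitting them exactly.

We scale the hyperparameters as

$$
\sqrt D\ll B\ll D,\qquad \frac{\eta D}{2B}\to c\in(0,\infty),\qquad \eta\ll\kappa\le1 . \tag{2}
$$

The last condition arises, for example, when both parameters share the nominal rate $\kappa$ and the weight is held at a large norm.

The limit $\Phi=\lim\Phi_n$ exists, and $\Phi(\nu)/\nu$ decreases strictly to zero (Appendix A). Therefore

$$
\mu=c\,\Phi(\mu) \tag{3}
$$

has at most one positive root. If $\Phi(0+)>0$, a root exists for every $c$. In the interpolating case $\Phi(0+)=0$, it exists exactly when $c\,\Phi'(0+)>1$. Every $\mu>0$ is the root for exactly one $c$.

Write $X\rightsquigarrow0$ if $\lim_{T\to\infty}\limsup_{n\to\infty}\Pr(\|X\|>\varepsilon)=0$ for every $\varepsilon>0$.

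**Theorem 2 (Averaging computes ridge regression).** Suppose that Assumptions 1 and 2 and the scaling (2) hold, and that (3) has a positive root $\mu$. Then

$$
w_{\rm avg}-w_\mu\rightsquigarrow0,\qquad
w_{\rm swa}-\lambda w_\mu\rightsquigarrow0,\qquad
\lambda=\Big(1+\frac{\mu\|w_\mu\|^2}{\|w_\mu\|_S^2}\Big)^{1/2}.
$$

Moreover, with $M_*=\int\frac{s}{s+\mu}\,d\pi(s)\in(0,1)$,

$$
\overline{|\hat L(w_t)-\mu/c|}\rightsquigarrow0,\qquad
\overline{\|w_t-w_\mu\|^2}-(M_*^{-1}-1)\|w_\mu\|^2\rightsquigarrow0 . \tag{4}
$$

We defer the proof to Appendices A and B.

**Remark on Theorem 2.** The bias is toward the flat side in two senses.

First, $\bar\gamma^2-b\cdot w_\mu\rightsquigarrow0$, whereas $\hat\gamma^2=b^\top S^+b$ exceeds $b\cdot w_\mu$ by at least $\mu\|b\|^2/(1+\mu)$. Rescale $\bar v$ so that $\bar v-\hat v$ is $S$-orthogonal to $\hat v$. Unless the two networks have proportional training outputs, Proposition 1 shows that the line joining them is asymmetric, with the average on its flat side. This is the picture observed by He et al. (2019).

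Second, let $\mu_n\to\mu$ solve $\mu_n=c\Phi_n(\mu_n)$. Then $\hat L(w)\ge(\mu_n/c)(1-c\|w\|^2)$, with equality only at $w_{\mu_n}$. Hence $w_{\mu_n}$ is the minimizer of

$$
\frac{\hat L(w)}{1-c\|w\|^2}\quad\text{over } c\|w\|^2<1,\qquad\text{where } c\|w\|^2=(1+o(1))\frac{\eta}{2B}\mathsf H(w).
$$

This gives the exact tradeoff between training loss and sharpness made by the averaged network.

### 4.2. Why the bias appears

The stochastic gradient is orthogonal to $v_t$, so its noise lengthens the weight. Returning to the sphere then contracts the weight in proportion to the current training loss. Averaging cancels the accumulated noise but retains the effect of the contraction, which is a ridge penalty.

To make this precise, we must rule out persistent oscillations of the loss. A comparison argument for the noise shows that the loss is eventually at least $\mu/c-o(1)$. A logarithmic test function for the signal shows that its time average is at most $\mu/c+o(1)$. Together these bounds force convergence in time average.

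## 5. Bias and Optimal Generalization

### 5.1. Theoretical analysis

Let $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=w^*\cdot x_i+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2)$ and $w^*\sim\mathcal N(0,VI/\operatorname{tr}\Sigma)$. The inputs, the noise and $w^*$ are independent, and $\sigma,V>0$ are fixed. Assume that $d/n$ has a limit in $(0,\infty)$. Assume also that the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ and have a limiting distribution.

The population loss is $L(w)=\sigma^2+\|w-w^*\|_\Sigma^2$. The best predictor given the data is the posterior mean $w_{\rm B}$, which is ridge regression with penalty $\sigma^2\operatorname{tr}\Sigma/(nV)$. The excess over the Bayes risk is

$$
\mathcal E(w)=\mathbb E[L(w)-L(w_{\rm B})\mid\text{data}]=\|w-w_{\rm B}\|_\Sigma^2 .
$$

**Theorem 3 (The bias is Bayes optimal).** Run (1) from $\gamma_0=1$ and $v_0=b/\|b\|$, with $\sqrt n\ll B\ll n$, $\eta\ll\kappa\le1$, and

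$$
\eta=\frac{2B}{nV}.
$$

There is a constant $g>0$ such that the following hold.

1. The averaged network is optimal: $\mathcal E(w_{\rm avg})\rightsquigarrow0$.
2. With probability tending to one, every empirical minimizer $\hat w$ has $\mathcal E(\hat w)\ge g$. If $\Sigma=I$ and $d/n\to1$, then $\min_{\hat w}\mathcal E(\hat w)\to\infty$ in probability.
3. The iterates are suboptimal: $\big(g-\overline{\mathcal E(w_t)}\big)_+\rightsquigarrow0$. Their training loss is the noise variance: $\overline{|\hat L(w_t)-\sigma^2|}\rightsquigarrow0$.
4. If $\Sigma=I$, then $\big(\mathcal E(w_{\rm swa})-\tfrac14\min_{\hat w}\mathcal E(\hat w)\big)_+\rightsquigarrow0$.

We defer the proof to Appendix C.

**Remark on Theorem 3.** The optimal ridge penalty depends on $\sigma$, but the optimal learning rate does not. SGD measures the noise level through its own residuals. The run takes about $TV/2$ epochs, so a number of epochs independent of $n$ suffices for any fixed accuracy. For isotropic inputs, recomputing the BN statistics still closes at least three quarters of the gap between the empirical minimizer and the Bayes predictor.

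### 5.2. Verification of assumptions

Let $X$ be the data matrix and $K=XX^\top/n$. We use standard facts about Gaussian matrices (Bai and Silverstein, 2010). The norm $\|K\|$ has bounded moments and stays below a constant with probability tending to one. The spectral distribution of $K$ converges in probability to a law $\mathfrak m$ with mean $\lim\operatorname{tr}\Sigma/n>0$ and variance $\lim\operatorname{tr}\Sigma^2/n>0$. We rescale the inputs by a constant so that $\|K\|\le1$ with probability tending to one. This changes neither $V$ nor $\mathcal E$.

**Verification of Assumption 1.** We have $D=\operatorname{tr}K\asymp n$, $\|x_i\|^2\le n\|K\|$, and $x_i^\top S^jx_i=n(K^{j+1})_{ii}$. As a function of the underlying standard Gaussian matrix, $(K^j)_{ii}$ has gradient norm at most $2j\|K\|^{j-1/2}\|\Sigma\|^{1/2}/\sqrt n$. The Gaussian Poincaré inequality bounds its variance by $O_j(1/n)$. Its mean does not depend on $i$, so

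$$
\frac1n\sum_i\big((K^j)_{ii}-\operatorname{tr}K^j/n\big)^2\to0
$$

in probability. This gives the assumption with $\pi(ds)\propto s\,\mathfrak m(ds)$.

**Verification of Assumption 2.** Let $\alpha_n=nV/\operatorname{tr}\Sigma\to\alpha$. Given $X$, the label vector has law $\mathcal N(0,\alpha_nK+\sigma^2I)$. On $\{\|K\|\le1\}$, the variables $x_i\cdot S^jb=(K^{j+1}y)_i$ are therefore Gaussian with variance bounded uniformly in $i$ and $j$. Thus $\|b\|_\diamond$ and $\langle y^4\rangle$ are bounded in probability.

The quadratic forms $y^\top K^jy/n$ have conditional variance $O(1/n)$. With $\varsigma(ds)=(\alpha s+\sigma^2)\mathfrak m(ds)$, it follows that

$$
\langle y^2\rangle\to\int d\varsigma,\qquad b^\top S^jb\to\int s^{j+1}d\varsigma . \tag{5}
$$

In particular, $b\cdot v_0=\|b\|$ has a positive limit, which gives the bounds and limits involving $v_0$. Finally,

$$
\min_\gamma\hat L(w(\gamma,v_0))\to\int d\varsigma-\frac{(\int s\,d\varsigma)^2}{\int s^2d\varsigma}>0,
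$$

because $\varsigma$ is not a point mass.

## 6. Averaging Without Batch Norm

Run SGD directly on $\hat L(w)/2$, with any constant step below $2/\|S\|$. Given the data, the mean iterate follows gradient descent and converges to an empirical minimizer $\hat w$. By Jensen's inequality, the expected test loss of the long-run average is at least $L(\hat w)$. This is the argument of Paquette et al. (2022, Lemma 1).

So removing normalization destroys the optimality in Theorem 3. By part 3 of that theorem, removing averaging destroys it as well.

## 7. Conclusion

For a high dimensional BN unit, the flat-side bias of weight averaging is exactly ridge shrinkage, and at one learning rate it is Bayes optimal. This establishes the mechanism proposed by He et al. (2019) from the data and the algorithm alone.

Our results concern one linear unit, squared loss, a fixed weight norm and an initialization correlated with the labels. The dimension tends to infinity before the training time does. Deep networks, and norm control by weight decay, remain open.

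## Appendix A. Missing Proof for Theorem 2: The Limiting Flow

Let $(s_i,e_i)$ be the eigenpairs of $S$. Consider the three measures on $[0,1]$ that place at $s_i$ the masses

$$
(b\cdot e_i)^2,\qquad (b\cdot e_i)(v_0\cdot e_i),\qquad (v_0\cdot e_i)^2 .
$$

They have bounded total variation and convergent moments, so they converge weakly. They are the entries of a positive semidefinite matrix measure. Their limits therefore have the form $\beta$, $m_0\beta$ and $m_0^2\beta+\Gamma_0$, with $m_0\in L^2(\beta)$ and $\Gamma_0\ge0$. Here $\beta\ne0$ because $\lim b\cdot v_0>0$. We write $|\cdot|$ for total mass.

With $Y=\lim\langle y^2\rangle$, we have

$$
\Phi(\nu)=Y-\int\frac{d\beta}{s+\nu}.
$$

This function is nonnegative, bounded, strictly increasing and strictly concave. Hence $\Phi(\nu)/\nu$ decreases strictly to zero. We extend $\Phi$ continuously to $\nu=0$.

The state of the flow is a function $m\in L^2(\beta)$, describing the signal, and a measure $\Gamma$, describing the noise. Put

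$$
P=\int m\,d\beta,\quad M=\int m^2d\beta,\quad \Lambda=\int s\,d\Gamma,\quad N^2=\int sm^2d\beta+\Lambda,
$$

and let $k=P/N^2$ and $F=Y-P^2/N^2$. The flow starts at $(m_0,\Gamma_0)$ and obeys

$$
\dot m=k-k^2(s+cF)m,\qquad \dot\Gamma=2k^2\big(cF\pi-(s+cF)\Gamma\big). \tag{6}
$$

Define

$$
p(s)=\frac1{s+\mu},\quad F_*=\frac\mu c,\quad \rho_*^2=\int p\,d\beta=Y-F_*,\quad k_*=\frac{\|p\|_\beta}{\sqrt{M_*}},
$$

where $\|\cdot\|_\beta$ is the $L^2(\beta)$ norm. We say that $f\to f_*$ *in mean* if $T^{-1}\int_0^T|f-f_*|\to0$.

**Lemma 4 (Global convergence).** The solution of (6) exists for all positive times. The functions $N$ and $k$ stay between positive constants, and $(k,F)\to(k_*,F_*)$ in mean.

*Proof.* Let $h=1/k$, and use the time $\tau$ with $\dot\tau=k^2$. The equations become

$$
m'=h-(s+cF)m,\qquad \Gamma'=2cF\pi-2(s+cF)\Gamma . \tag{7}
$$

Once $k$ is bounded above and away from zero, all conclusions transfer back to the original time.

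**Step 1: existence.** The vector field is locally Lipschitz on $\{P>0,N^2>0\}$, in the $L^2(\beta)$ and total variation norms. First solve (7) with $F$ replaced by its positive part. With this replacement,

$$
\Gamma_\tau=e^{-2\int_0^\tau(s+cF)}\Gamma_0+z_\tau\pi,\qquad z'=2cF(1-z)-2sz,\quad z_0=0 . \tag{8}
$$

So $0\le z\le1$ and $\Gamma\ge0$. For $\nu=\Lambda/M$, Cauchy–Schwarz gives

$$
P^2\le\int\frac{d\beta}{s+\nu}\int(s+\nu)m^2d\beta=(Y-\Phi(\nu))N^2 .
$$

Thus

$$
F\ge\Phi(\Lambda/M)\ge0, \tag{9}
$$

and the replacement has no effect.

Since $hP=N^2$, we have $(M+|\Gamma|)'=2cF(1-M-|\Gamma|)$. Therefore $M+|\Gamma|=1$ throughout, $N\le1$, and $P\le|\beta|^{1/2}$. Also,

$$
P'\ge\frac{|\beta|N^2}{P}-|\beta|^{1/2}N-cYP\ge-\big(\tfrac14+cY\big)P, \tag{10}
$$

and $N\ge P/\sqrt Y$ by (9). On bounded intervals the state is bounded and $P,N$ stay away from zero. The solution is therefore global.

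**Step 2: the loss stays away from zero.** Since $F(0)>0$, (8) gives $z_\tau>0$ for $\tau>0$. By (9), $F$ is positive at all times.

Because $\Phi(\nu)/\nu$ is strictly decreasing, there is $\theta>1$ with $c\Phi(\nu)\ge\theta\nu$ for all $\nu\le\mu/2$. Since $\pi$ has no atom at zero, we can choose $0<\nu_0\le\mu/2$ and $H<\infty$ such that

$$
J:=\int\frac{s(1-e^{-2sH})}{s+\nu_0}\,d\pi\in(1/\theta,1].
$$

Take $0<\nu<\min\{\nu_0,\min_{[0,H]}cF\}$. If $cF\ge\nu$ on $[\tau-H,\tau]$, comparison in (8) gives

$$
z_\tau(s)\ge\frac{\nu(1-e^{-2sH})}{s+\nu},\qquad\text{so}\qquad \frac\Lambda M\ge\Lambda\ge\nu J .
$$

Then (9) yields $cF(\tau)\ge\theta\nu J>\nu$. Hence there is no first time at which $cF=\nu$.

Consequently $cF>\nu$ always, and $N^2\ge\nu J$ after time $H$. With $N$ bounded below, the first inequality in (10) shows that $P'>0$ whenever $P$ is sufficiently small. So $P$ is bounded below, and $h=N^2/P$ stays between positive constants.

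**Step 3: a sharp lower bound on the loss.** Let $\underline\nu=\liminf cF>0$, and take $0<\nu<\underline\nu$. Comparison in (8) gives $z_\tau(s)\ge\nu/(s+\nu)-o(1)$, uniformly in $s$. Therefore

$$
\Lambda\ge\nu\int\frac{s\,d\pi}{s+\nu}-o(1),\qquad
M=1-|\Gamma|\le\int\frac{s\,d\pi}{s+\nu}+o(1).
$$

By (9), $\underline\nu\ge c\Phi(\nu)$. Letting $\nu\uparrow\underline\nu$ gives $\underline\nu\ge c\Phi(\underline\nu)$, which forces $\underline\nu\ge\mu$. That is,

$$
\liminf F\ge F_* . \tag{11}
$$

**Step 4: a matching upper bound on its average.** The test function in this step is inspired by the comparison of Perron and Floquet eigenvalues in Clairambault et al. (2007).

Let $\varphi'=h-(s+cF)\varphi$ with $\varphi_0=1$. By Step 2, $\varphi$ stays between positive constants, uniformly in $s$, and $\|m-\varphi\|_\beta\to0$. Hence

$$
\frac h{\int\varphi\,d\beta}=\frac hP+o(1)=\frac1{Y-F}+o(1).
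$$

The function $W=\int p^2\log\varphi\,d\beta$ is bounded. Using Cauchy–Schwarz, and then $\rho_*^4/q\ge2\rho_*^2-q$ for $q>0$, we get

$$
\begin{aligned}
W'&=h\int\frac{p^2}{\varphi}\,d\beta-\int(s+cF)p^2d\beta\\
&\ge\frac{\rho_*^4}{Y-F}-\rho_*^2-c\|p\|_\beta^2(F-F_*)-o(1)\\
&\ge\big(1-c\|p\|_\beta^2\big)(F-F_*)-o(1).
\end{aligned}
$$

Strict concavity and $\Phi(0)\ge0$ give $c\|p\|_\beta^2=c\Phi'(\mu)<c\Phi(\mu)/\mu=1$. Integrating, we obtain $\limsup T^{-1}\int_0^T(F-F_*)\le0$. Together with (11), this proves that $F\to F_*$ in mean.

**Step 5: convergence of $k$.** Let $z_*=\mu/(s+\mu)$. Then

$$
(z-z_*)'=-2(s+\mu)(z-z_*)+2c(F-F_*)(1-z),
$$

so $\sup_s|z-z_*|\to0$ in mean. The term containing $\Gamma_0$ in (8) decays exponentially. Thus $M\to M_*$ and $\Lambda\to\mu M_*$ in mean.

Expanding the square and using $N^2=hP=h^2(Y-F)$ gives

$$
\int(s+\mu)(m-hp)^2d\beta=\mu M-\Lambda+h^2(F-F_*).
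$$

The right side tends to zero in mean. Hence so does $\sqrt M-h\|p\|_\beta$, and $h\to1/k_*$ in mean. $\square$

## Appendix B. Missing Proof for Theorem 2: From SGD to the Flow

For a vector $v$, we reuse the notation

$$
N=\|v\|_S,\quad P=b\cdot v,\quad \rho=P/N,\quad k=P/N^2,\quad F=\langle y^2\rangle-\rho^2 .
$$

The residual $r=y-k\,v\cdot x$ satisfies $\langle r^2\rangle=F$ and $\langle rx\rangle=b-kSv$. For $f\in\mathbb R^n$, let $Z_f=\langle fx\rangle_I-\langle fx\rangle$.

Unless stated otherwise, expectations are over the next batch. Constants $C$ do not depend on $n$, $T$, $j$, or the cutoff $R$ introduced below. Constants $C_R$ may also depend on $R$ and $j$. Recall that $\eta\asymp B/D$.

**Lemma 5 (Batch moments).** For every $j\ge0$,

$$
\mathbb E\|Z_f\|^4\le\frac{C\langle f^4\rangle}{\eta^2},\qquad
\Big\langle\big(\mathbb E(x\cdot S^jZ_f)^2\big)^2\Big\rangle\le\frac{C\langle f^4\rangle}{\eta^2},\qquad
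\big\langle\mathbb E(x\cdot S^jZ_f)^4\big\rangle\le\frac{C\langle f^4\rangle}{\eta^3}.
$$

If $A$ is a symmetric function of the batch with $|A|\le1$, then

$$
\|\mathbb E[AZ_f]\|_\diamond^4\le C\eta^{-1}\langle f^4\rangle\operatorname{Var}A .
$$

*Proof.* Expand the fourth moment of a sum of independent centered vectors and use $\|x_i\|^2\le CD$. This gives the first bound.

Put $U_{il}=x_i^\top S^jx_l$. This matrix is symmetric, $|U_{il}|\le CD$, and $n^{-1}\sum_lU_{il}^2=x_i^\top S^{2j+1}x_i\le CD$. The variance $\sigma_i^2$ of $x_i\cdot S^jZ_f$ is at most $(Bn)^{-1}\sum_lf_l^2U_{il}^2$. By Cauchy–Schwarz,

$$
\sigma_i^4\le\frac{CD}{B^2n}\sum_lf_l^4U_{il}^2 .
$$

Averaging over $i$ gives the second bound. The fourth moment of $x_i\cdot S^jZ_f$ is at most $3\sigma_i^4+16(B^3n)^{-1}\sum_lf_l^4U_{il}^4$, which gives the third.

For the last claim, let $\psi_i=\mathbb E[A\mid\text{the first index is }i]-\mathbb EA$. By symmetry, $\mathbb E[AZ_f]=\langle f\psi x\rangle$. The projections of $A-\mathbb EA$ onto the $B$ indices are orthogonal, so $\langle\psi^2\rangle\le\operatorname{Var}A/B$. Since $S\preceq I$ and $|\psi|\le2$,

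$$
\|\langle f\psi x\rangle\|^4\le\langle f^2\psi^2\rangle^2\le4\langle f^4\rangle\operatorname{Var}A/B .
$$

Finally, every vector $q$ satisfies $\|q\|_\diamond^4\le CD\|q\|^4$. $\square$

*Proof of Theorem 2.*

**Step 1: batch statistics.** By Lemma 4, choose $\zeta>0$ so that $N\ge2\zeta$ along the entire flow. Fix $T$ and a large $R$. Let $\vartheta$ be the first $t$ such that

$$
t=\lfloor T/\eta\rfloor,\qquad\text{or}\qquad N(v_t)<\zeta,\qquad\text{or}\qquad\|v_t\|_\diamond^4>R .
$$

Put $\delta_I=|N_I^2-N^2|+|\langle y\,v\cdot x\rangle_I-P|$. Call a batch *good* if $\delta_I\le\epsilon_n:=(D/B^2)^{1/4}$, and note that $\epsilon_n\to0$. Call step $t$ *live* if $t<\vartheta$ and all earlier batches were good.

At a live step, $\mathbb E\delta_I^2\le C_R/B$, so the batch is bad with probability at most $C_R/\sqrt D$. Since $\eta\sqrt D\to\infty$, with probability tending to one every step before $\vartheta$ is live and has a good batch.

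Let $\rho_I=\langle y\,v\cdot x\rangle_I/N_I$ and $G=-\nabla_v\ell_I$. Then $G\perp v$, and (1) reads

$$
\gamma^+=(1-\kappa)\gamma+\kappa\rho_I,\qquad
v^+=\frac{v+\eta G}{\sqrt{1+\eta^2\|G\|^2}},\qquad
G=\frac{\gamma}{N_I}(b+Z_y)-\frac{\gamma\rho_I}{N_I^2}(Sv+Z_{v\cdot x}).
$$

For large $n$, a good batch at a live step has $|\rho_I-\rho|\le C\delta_I$. Since $\rho^2\le\langle y^2\rangle$, induction gives $|\gamma_t|\le C$. With $a=\gamma/N$, the coefficients $\gamma/N_I$ and $\gamma\rho_I/N_I^2$ differ from $a$ and $ak$ by at most $C\delta_I$.

**Step 2: the outputs stay spread out.** At a live step, let $\tilde G=G\mathbf 1_{\rm good}$. Its two coefficients are symmetric functions of the batch, bounded by $C$, with variance at most $C_R/\sqrt D$. Use the last claim of Lemma 5, together with $\|Sv\|_\diamond^4\le2\|v\|_\diamond^4$ and $\eta\sqrt D\to\infty$. For $n$ large depending on $R$, this gives

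$$
\|\mathbb E\tilde G\|_\diamond\le C(1+\|v\|_\diamond).
$$

Apply $(q+e)^4\le q^4+4q^3e+8q^2e^2+3e^4$ with $q=x_i\cdot S^jv$ and $e=\eta\,x_i\cdot S^j\tilde G$, and sum with weights $2^{-j}/n$. By Hölder's inequality and Lemma 5, each of the last three terms has expectation at most $C\eta(1+\|v\|_\diamond^4)$. Hence

$$
1+\mathbb E\|v+\eta\tilde G\|_\diamond^4\le(1+C\eta)(1+\|v\|_\diamond^4).
$$

Returning to the sphere can only reduce the seminorm. Freeze $v_t$ at $\vartheta$, or just before the first bad batch. Then $(1+C\eta)^{-t}(1+\|v_t\|_\diamond^4)$ is a nonnegative supermartingale, and the maximal inequality gives

$$
\Pr(\|v_\vartheta\|_\diamond^4>R)\le Ce^{CT}/R+o(1). \tag{12}
$$

**Step 3: one-step expansions.** Call a term *negligible* if its partial sums up to $\vartheta$ tend to zero uniformly in probability. Either of the following conditions at live steps suffices:

- its norm, restricted to good batches, has expectation $o(\eta)$;
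- it has mean zero and second moment $o(\eta)$.

These follow from Markov's and Doob's inequalities. Both conditions survive multiplication by a bounded quantity determined by the past.

On a good batch,

$$
G=a(b-kSv+Z_r)+E,\qquad \|E\|\le C\delta_I(1+\|Z_y\|+\|Z_{v\cdot x}\|).
$$

With expectations restricted to good batches, Lemma 5 gives

$$
\mathbb E\|E\|\le\frac{C_R}{\sqrt{B\eta}}\to0,\qquad
\eta\,\mathbb E\|E\|^2\le C_R\epsilon_n^2\to0,\qquad
\mathbb E\|\eta G\|^3\le C_R\eta^{3/2}.
$$

Since $\langle r^4\rangle\le C_R$, Assumption 1 and Cauchy–Schwarz give

$$
\mathbb E\,Z_r^\top S^jZ_r=\frac{\langle r^2x^\top S^jx\rangle+O(1)}B=\frac DB\big(F\pi_j+o(1)\big).
$$

The variance of $\eta^2Z_r^\top S^jZ_r$ is at most $C_R\eta^2$. Writing $\simeq$ for equality up to negligible terms, we obtain

$$
\eta^2G^\top S^jG\simeq2c\eta a^2F\pi_j .
$$

Let $P_j=b^\top S^jv$ and $Q_j=v^\top S^jv$. Up to errors bounded by $C\|\eta G\|^3$, the increments of $v$ and $Q_j$ are

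$$
\eta G-\tfrac12\eta^2\|G\|^2v\qquad\text{and}\qquad 2\eta v^\top S^jG+\eta^2G^\top S^jG-\eta^2\|G\|^2Q_j .
$$

Both $Z_r\cdot S^jv$ and $Z_r\cdot S^jb$ are centered, with variance at most $C_R/B$. Therefore

$$
\begin{aligned}
v^+-v&\simeq\eta\big[a(b-kSv)-ca^2Fv\big]+\eta aZ_r,\\
P_j^+-P_j&\simeq\eta\big[a(b^\top S^jb-kP_{j+1})-ca^2FP_j\big],\\
Q_j^+-Q_j&\simeq2\eta\big[a(P_j-kQ_{j+1})+ca^2F(\pi_j-Q_j)\big].
\end{aligned}\tag{13}
$$

**Step 4: the scale follows $\rho$.** The same estimates show that the absolute increments of $P_0$ and $Q_1$ on good batches have expectation at most $C_R\eta$. Before $\vartheta$, $\rho=P_0/\sqrt{Q_1}$ is a Lipschitz function of these two quantities. So $\sum_{t+1<\vartheta}|\rho_{t+1}-\rho_t|$ is bounded in probability. On good batches,

$$
|\gamma_{t+1}-\rho_{t+1}|\le(1-\kappa)|\gamma_t-\rho_t|+C\kappa\epsilon_n+|\rho_{t+1}-\rho_t| .
$$

Summing gives

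$$
\eta\sum_{t<\vartheta}|\gamma_t-\rho_t|\le O_P(\eta/\kappa)+CT\epsilon_n=o_P(1). \tag{14}
$$

Thus we may replace $a$ by $k$ inside the square brackets of (13).

**Step 5: SGD follows the flow.** After this replacement, the last two lines of (13) are the Euler steps for the moments $\int s^jm\,d\beta$ and $\int s^j(m^2d\beta+d\Gamma)$ of (6).

Let $\Delta_t$ be the sum over $j$, with weights $2^{-j}$, of the absolute differences between $(P_j,Q_j)$ at step $t$ and these moments at time $\eta t$. All moments are bounded uniformly in $j$. The coefficients $k$ and $F$ are bounded Lipschitz functions of $(P_0,Q_1)$ where $Q_1\ge\zeta^2$. Shifting $j$ by one costs a factor of two in the weighted sum.

For each $j$, the accumulated error in (13) tends to zero in probability. It is also at most $C(1+T)$, because it is a bounded increment minus a sum of bounded drifts. The weighted sum of these errors therefore tends to zero as well. Hence, uniformly for $t\le\vartheta$,

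$$
\Delta_t\le o_P(1)+C\eta\sum_{t'<t}\Delta_{t'} .
$$

Gronwall's inequality gives $\max_{t\le\vartheta}\Delta_t\to0$ in probability. In particular, $N(v_\vartheta)>\zeta$ with probability tending to one. By (12),

$$
\Pr(\vartheta<\lfloor T/\eta\rfloor)\le Ce^{CT}/R+o(1).
$$

Since $R$ is arbitrary, (13), (14) and the uniform approximation hold over the whole run.

**Step 6: the average.** Sum the first line of (13) and divide by $\eta\lfloor T/\eta\rfloor$. The left side is $O(1/T)$. At a live step, $\mathbb E\|\eta aZ_r\|^2\le C\eta^2DF/B\le C\eta$, so the martingale $\sum\eta aZ_r$ over live steps has second moment at most $CT$. Consequently,

$$
\overline{k_tb-k_t^2(S+cF_tI)v_t}\rightsquigarrow0 .
$$

Step 5 and Lemma 4 allow us to replace $(k_t,cF_t)$ by $(k_*,\mu)$. Since $\|(S+\mu I)^{-1}\|\le1/\mu$, we obtain

$$
k_*\bar v-w_\mu\rightsquigarrow0 .
$$

Along the flow, $\rho=\sqrt{Y-F}\to\rho_*$ and $N=\rho/k\to\rho_*/k_*$ in mean. By (14) and Step 1,

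$$
\bar\gamma-\rho_*\rightsquigarrow0,\qquad \overline{N_I^2}-\rho_*^2/k_*^2\rightsquigarrow0 .
$$

This proves the claim for $w_{\rm avg}$. It also gives $w_{\rm swa}-\rho_*w_\mu/\|w_\mu\|_S\rightsquigarrow0$. The claim for $w_{\rm swa}$ follows because $\|w_\mu\|_S^2+\mu\|w_\mu\|^2=b\cdot w_\mu\to\rho_*^2$.

The identity $\hat L(w_t)=F_t+(\gamma_t-\rho_t)^2$ gives the first part of (4). For the second, $w_t=a_tv_t$ with $\|v_t\|=1$, $a_t$ bounded, and $\overline{|a_t-k_*|}\rightsquigarrow0$. Therefore

$$
\overline{\|w_t-w_\mu\|^2}-\big(k_*^2-\|w_\mu\|^2\big)\rightsquigarrow0 .
$$

Since $\|w_\mu\|^2\to\|p\|_\beta^2=M_*k_*^2$, this proves (4). $\square$

The rate in $T$ obtained in this proof depends only on the limiting flow and on the constants in the assumptions.

## Appendix C. Missing Proof for Theorem 3

Fix $\delta>0$. By Section 5.2 and a diagonal argument, there are events of probability at least $1-\delta-o(1)$ on which the bounds in Assumptions 1 and 2 hold with fixed constants, and all the limits hold at deterministic rates. Every sequence of training sets chosen from these events has the same limiting flow. By the last sentence of Appendix B, Theorem 2 applies uniformly on these events. We then let $\delta\to0$.

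**Part 1.** The chosen learning rate gives $c=\lim D/(nV)=1/\alpha$. By (5), $\beta(ds)=s(\alpha s+\sigma^2)\mathfrak m(ds)$, and

$$
\Phi(\nu)=\int\frac{\nu(\alpha s+\sigma^2)}{s+\nu}\,d\mathfrak m .
$$

At $\mu=\sigma^2/\alpha$, the integrand is the constant $\sigma^2$. Thus $\mu$ solves (3). The posterior mean is $w_{\rm B}=w_{\sigma^2/\alpha_n}$, so $w_{\rm B}-w_\mu\to0$. Theorem 2 now gives the claim.

**Part 2.** Every empirical minimizer is $S^+b$ plus a vector in $\ker S$, while $w_{\rm B}$ lies in the range of $S$. Hence $\|\hat w-w_{\rm B}\|\ge\|S^+b-w_{\rm B}\|$. By weak convergence to $\beta$ and truncation near $s=0$, the limit inferior in probability of $\|S^+b-w_{\rm B}\|^2$ is at least

$$
\int_{s>0}\Big(\frac1s-\frac1{s+\mu}\Big)^2d\beta=\int_{s>0}\frac{\alpha\mu^2}{s(s+\mu)}\,d\mathfrak m>0 .
$$

The eigenvalues of $\Sigma$ are bounded below, which gives the first assertion. For isotropic inputs with $d/n\to1$, the Marchenko–Pastur law $\mathfrak m$ has density of order $s^{-1/2}$ near zero, and the integral is infinite.

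**Part 3.** Apply (4), using $\mu/c=\sigma^2$, $M_*<1$, and $\|w_\mu\|\to\|p\|_\beta>0$. Decrease $g$ if necessary.

**Part 4.** Write $w=w_\mu$. Two applications of Cauchy–Schwarz give

$$
\|w\|^4\le\|w\|_S^2\,(w^\top S^+w)\le\|w\|_S^2\,\|w\|\,\|S^+w\| .
$$

Also, $S^+b-w=\mu S^+w$. Using $\sqrt{1+q}-1\le q/2$, we obtain

$$
\|\lambda w-w\|\le\frac{\mu\|w\|^3}{2\|w\|_S^2}\le\frac\mu2\|S^+w\|=\frac12\|S^+b-w\| .
$$

The same inequality holds with $\sigma^2/\alpha_n$ in place of $\mu$, so that $w=w_{\rm B}$, and this changes $\lambda w$ by $o(1)$. For isotropic inputs, $\mathcal E$ is a fixed multiple of the squared distance to $w_{\rm B}$, and $S^+b$ is the closest empirical minimizer. Squaring the inequality and applying Theorem 2 completes the proof. $\square$
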